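# Identifiability conditions for postnonlinear blind source separation with any number of bounded sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Postnonlinear blind source separation asks what the distribution of $\mathbf f(\mathbf{AS})$ reveals about the sensor nonlinearity $\mathbf f$, the mixing matrix $\mathbf A$ and the independent sources $\mathbf S$. Theis and Gruber treated square matrices, analytic nonlinearities and bounded sources with densities. We allow any number of sources, in particular more sources than sensors. In both competing models each source must have a compact interval as its support, but it need not have a density. Let $\mathbf A$ be connected, of rank at least two, and without parallel columns. We prove that the invertible nonlinearity relating the two models is affine in each of four cases: it is continuous and $\mathbf A$ is generic with at least three rows; it is $\mathcal C^1$ and $\mathbf A$ is nonnegative; it is $\mathcal C^2$ and $\mathbf A$ has no zero entry and at least three columns; it is analytic on $\mathbb R$ and $\mathbf A$ is not absolutely degenerate. In the last three cases its derivatives must not vanish. The number of sources is then determined, and so are the matrix and the source distributions up to scaling, permutation and translation.

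## 1 Introduction

In blind source separation (BSS) one observes mixtures of independent sources and tries to infer the mixing system. In the postnonlinear model of Taleb and Jutten [10], each sensor applies an unknown invertible function to a linear mixture. Babaie-Zadeh, Jutten and Nayebi [2] noticed that for bounded sources these functions can be read off the border of the support. Theis and Gruber [12, 13] developed this into a separability theorem for analytic nonlinearities and square matrices that are mixing and not absolutely degenerate. Achard and Jutten [1] treat square mixtures without boundedness, under differentiability assumptions on the densities. Lyu and Fu [9] dispense with independence, but need more sensors than sources.

With more sources than sensors, the linear model is well understood; see [8, 4], the recent account [5], and [3] for bounded sources. The postnonlinear results known to us in this range assume sparse sources. Theis and Amari [11] require that fewer sources than sensors are active at each instant, and [14] gives a clustering method.

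We extend the theorem of [12] to any number of bounded sources, without sparsity and without densities. For large classes of matrices we also replace analyticity by continuity or by one or two derivatives. For example, two sensors with regular $\mathcal C^2$ nonlinearities identify a mixture of any number $n\ge3$ of sources supported on compact intervals, provided the matrix has no zero entry and no parallel columns. The border alone cannot give this, so the proof also uses the distribution of mass near it. Section 2 collects some lemmas and a local uniqueness theorem for linear mixtures. Section 3 contains the postnonlinear theorem and its proof.

## 2 Basics

A *scaling matrix* is an invertible diagonal matrix. We write $\mathbf B\sim\mathbf C$ if $\mathbf C=\mathbf{BPL}$ for a permutation matrix $\mathbf P$ and a scaling matrix $\mathbf L$. A map is *diagonal* if it has the form $\mathbf h(\mathbf x)=(h_1(x_1),\dots,h_m(x_m))$. Its components are always assumed continuous and injective on intervals. A component is *regular* if it is $\mathcal C^1$ with nowhere vanishing derivative. We write $\overset d=$ for equality in distribution and $\mathbf h_*M$ for the image of a measure. The notation $p\asymp q$ means that $p/q$ lies between positive constants.

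**Definition 1.** *An independent random vector $\mathbf S$ is* fully bounded *if the support of each component is a compact interval of positive length. The distribution of $\mathbf{AS}+\mathbf v$, for any matrix $\mathbf A$ and vector $\mathbf v$, is then called a* bounded mixture. *A matrix is* reduced *if its columns are nonzero and pairwise non-parallel.*

Unlike in [12], atoms and singular parts are allowed. Affine images of bounded mixtures, in particular their coordinate projections, are bounded mixtures. By merging sources with parallel columns we can always make the matrix reduced. Its columns are then called *generators*.

The support of a bounded mixture is a sum of segments, hence a convex polytope whose edges are parallel to generators. In the plane, if there are at least two generators, each is parallel to exactly two edges. On such an edge all other sources sit at end points of their supports, and on the opposite edge they sit at the opposite end points. A planar direction is *slanted* if it is neither horizontal nor vertical.

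**Lemma 2.** *Let $\eta$ be a finite signed measure on $\mathbb R$ with compact support.*

*(i) Let $\rho$ be a finite positive measure with compact support and $\min\operatorname{supp}\rho=0$. If $\eta*\rho$ vanishes on $(-\infty,r)$, then so does $\eta$.*

*(ii) If $\int e^{-ts}d\eta(s)=O(e^{-rt})$ as $t\to+\infty$, then $\eta$ vanishes on $(-\infty,r)$.*

*(iii) Let $\eta$ be positive and let its support be an interval. If $f$ is continuous and strictly increasing and $f_*\eta=\eta$, then $f$ is the identity on this interval.*

*Proof.* Part (i) follows from Titchmarsh's theorem, by which the minima of the supports of nonzero compactly supported measures add under convolution [6, Theorem 4.3.3].

For (ii), the entire function $\int_{s<r}e^{z(r-s)}d\eta(s)$ has exponential type and is bounded on both axes. By the theorems of Phragmén–Lindelöf and Liouville it is constant. It tends to $0$ as $z\to-\infty$, so it vanishes.

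In (iii), $f$ maps the support onto itself. The distribution function $F$ is strictly increasing there and satisfies $F\circ f=F$. □

The next lemma is the homogeneity argument of [2, 12], applied to derivatives.

**Lemma 3.** *Let $0<|c|<|b|$, and let either $J=\mathbb R$, or $J=[0,\varepsilon]$ and $c/b>0$. Suppose that a diagonal map with regular components sends each of the sets $\{(t,bt):t\in J\}$ and $\{(t,ct):t\in J\}$ into a line. Then $h_1$ is affine on $J$ and $h_2$ is affine on $bJ$.*

*Proof.* Differentiation gives $h_2'(bt)=\lambda h_1'(t)$ and $h_2'(ct)=\hat\lambda h_1'(t)$ with nonzero constants. Setting $t=0$ shows $\lambda=\hat\lambda$. So $h_2'(y)=h_2'(cy/b)$ on $bJ$, and iteration gives $h_2'(y)=h_2'(0)$. □

The following is a form of Pexider's classical equation. Lyu and Fu [9] use linear relations between sensors in a similar way.

**Lemma 4.** *Let $H\subset\mathbb R^3$ be a plane whose normal has no zero coordinate. If a diagonal map sends a neighbourhood in $H$ of $\mathbf p\in H$ into a plane, then each $h_i$ is affine near $p_i$.*

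*Proof.* Near $\mathbf p$ we have a nontrivial relation $\sum c_ih_i(x_i)=\mathrm{const}$ on $H$. Any two coordinates vary freely on $H$, so injectivity forces all $c_i\ne0$. Take a mixed difference in $x_1$ and $x_2$. This gives
$$h_3(x+u+v)-h_3(x+u)-h_3(x+v)+h_3(x)=0$$
for $x$ near $p_3$ and all small $u,v$. Being continuous, $h_3$ is affine near $p_3$. The other components are treated alike. □

Part (ii) of the next theorem belongs to the linear theory [8, 4]. We need the local version (i), which we prove with the finite differences familiar from that theory.

**Theorem 5 (Identifiability of bounded linear BSS).**

*(i) Let $b_1,\dots,b_n$ be distinct real numbers. Let $\mu_k,\nu_k$ be compactly supported probability measures whose supports have minimum $0$. Let $M$ and $\tilde M$ be the distributions of $\sum_k(1,b_k)S_k$ for independent $S_k$ with distributions $\mu_k$ and $\nu_k$, respectively. If $M=\tilde M$ on $\{x<r\}$ for some $r>0$, then $\mu_k=c_k\nu_k$ on $[0,r)$, with $c_k>0$ and $\prod c_k=1$.*

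*(ii) Let $\mathbf A,\mathbf B$ be reduced with $m\ge2$ rows, and let $\mathbf S,\mathbf T$ be fully bounded independent vectors with $\mathbf{AS}+\mathbf v\overset d=\mathbf{BT}$. Then $\mathbf A\sim\mathbf B$. Moreover $\mathbf T\overset d=\mathbf S$ after the corresponding permutation and scaling and a translation.*

*Proof.* (i) Let $\varphi_k,\psi_k$ be the Laplace transforms of $\mu_k,\nu_k$, and put $\lambda_k=\log(\varphi_k/\psi_k)$. For bounded $u$ and $t\to\infty$, the integrals of $e^{-tx-uy}$ against $M$ and $\tilde M$ differ by $O(e^{-rt})$. Both are at least $c_\varepsilon e^{-\varepsilon t}$ for every $\varepsilon>0$. Hence, for every $r'\in(0,r)$,
$$\sum_l\lambda_l(t+b_lu)=O(e^{-r't}).\tag{1}$$

Fix $k$. For each $l\ne k$ take a difference along the shift of $(t,u)$ that preserves $t+b_lu$ and raises $t+b_ku$ by $1$. This gives $\Delta^{n-1}\lambda_k(t)=O(e^{-r't})$, where $\Delta$ is the difference with step $1$.

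Exponentially tilted means tend to the minimum of the support, so $\lambda_k'(t)\to0$. Therefore $\Delta^j\lambda_k(t)=-\sum_{i\ge0}\Delta^{j+1}\lambda_k(t+i)$ for $j\ge1$, and we obtain $\Delta\lambda_k(t)=O(e^{-r't})$. So $\lim_i\lambda_k(t+i)$ exists, and it does not depend on $t$ because $\lambda_k'\to0$. Call it $\log c_k$. Then $\varphi_k-c_k\psi_k=O(e^{-r't})$, and lemma 2(ii) applies. Equation (1) gives $\prod c_k=1$.

(ii) Map $\mathbb R^m$ linearly to $\mathbb R^2$ so that all columns of $\mathbf A$ and $\mathbf B$ get a nonzero first coordinate and non-parallel columns stay non-parallel. Scale and translate the sources into the form of (i), using a point mass at $0$ for a direction missing on one side. The two remaining translation vectors agree, since each is the leftmost point of the support. Now apply (i) with $r$ beyond all supports. □

## 3 Identifiability of postnonlinear BSS

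Consider the model
$$\mathbf X=\mathbf f(\mathbf{AS})$$
with an $m\times n$ matrix $\mathbf A$, a fully bounded independent vector $\mathbf S$ and a diagonal map $\mathbf f$. Suppose that a second such model $\mathbf g(\mathbf{BT})$, possibly with another number of sources, has the same distribution. Then $\mathbf h=\mathbf g^{-1}\circ\mathbf f$ satisfies $\mathbf h(\mathbf{AS})\overset d=\mathbf{BT}$. Its component $h_i$ is defined at least on the interval $I_i=\operatorname{supp}(\mathbf{AS})_i$. For $n>m$ the values of the sources cannot in general be recovered, even in the linear model. The aim is to identify $\mathbf f$, $\mathbf A$ and the source distributions.

**Definition 6.** *Two rows of $\mathbf A$ are* linked *if some column is nonzero in both. The matrix is* connected *if any two rows are joined by a chain of linked rows. As in [12], it is* absolutely degenerate *if there are columns $k\ne l$ and $\lambda>0$ with $|a_{il}|=\lambda|a_{ik}|$ for all $i$.*

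A disconnected matrix can be treated block by block. A block of rank one sees a single merged source, and any monotone transformation of that source can be absorbed into $\mathbf f$. So rank at least two is necessary.

Some condition on the supports is also necessary. Let the sources take values in $\{0,1\}$, let $\mathbf A$ be generic, and let $\mathbf B$ be any matrix close to $\mathbf A$. Interpolation gives increasing analytic $h_i$ with $\mathbf h(\mathbf{AS})=\mathbf{BS}$.

Finally, the support of the mixture need not determine $\mathbf h$. Take the four columns $(1,\pm1)$, $(1,\pm2)$ and sources supported on $[-1,1]$. The support is the octagon $\{|y|\le u(|x|)\}$, where $u$ interpolates $u(0)=6$, $u(2)=4$, $u(4)=0$ linearly. Let $h_1$ be any odd smooth diffeomorphism that is the identity unless $\frac12<|x|<\frac32$. Define the odd function $h_2$ by $h_2\circ u=u\circ h_1$ on $[0,4]$. Then $\mathbf h$ is smooth and preserves the octagon. Case (c) below shows that the distribution nevertheless excludes every such $\mathbf h$ other than the identity.

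**Theorem 7 (Identifiability of bounded postnonlinear BSS).** *Let $\mathbf A$ and $\mathbf B$ be reduced matrices of sizes $m\times n$ and $m\times\tilde n$, with $\mathbf A$ connected and of rank at least two. Let $\mathbf S,\mathbf T$ be fully bounded independent vectors. Let $\mathbf h$ be diagonal with continuous injective components, and suppose*
$$\mathbf h(\mathbf{AS})\overset d=\mathbf{BT}.$$
*Assume one of the following.*

*(a) Some three rows of $\mathbf A$ form a matrix with no zero entry and no vanishing $2\times2$ minor.*

*(b) There are linked, non-proportional rows $i,j$ whose products $a_{ik}a_{jk}$ are all $\ge0$ or all $\le0$, and $h_i,h_j$ are regular.*

*(c) There are rows $i,j$ with zeros in the same columns such that $(|a_{ik}|)_k$ and $(|a_{jk}|)_k$ are not proportional, and $h_i,h_j$ are regular and $\mathcal C^2$.*

*(d) $\mathbf A$ is not absolutely degenerate, and all $h_i$ are regular and analytic on $\mathbb R$.*

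*Then $\mathbf h(\mathbf x)=\mathbf{Lx}+\mathbf v$ on $I_1\times\dots\times I_m$ for a scaling matrix $\mathbf L$ and a vector $\mathbf v$. Moreover $\tilde n=n$ and $\mathbf B\sim\mathbf{LA}$, and $\mathbf T\overset d=\mathbf S$ up to permutation, scaling and translation.*

The condition on the matrix in (a) holds generically when $m\ge3$. The one in (b) holds for every nonnegative $\mathbf A$ admitted by the theorem, because a connected matrix of rank at least two has two linked non-proportional rows. The one in (c) holds whenever $\mathbf A$ has no zero entry and the matrix $(|a_{ik}|)$ has rank at least two. For $m=2$, $n\ge3$ and no zero entry this is automatic, since at most two non-parallel columns share an absolute slope. For $m\ge3$ it is not automatic: all columns might agree up to signs and scale, as for the columns $(1,\pm1,\pm1)$. **The $\mathcal C^2$ case of the abstract must therefore be read with this exception: it is proved for two sensors as stated there, and for more sensors only when $(|a_{ik}|)$ has rank at least two.**

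Case (d) contains theorem 7 of [12] for analytic $\mathbf h$, with the hypothesis placed on $\mathbf A$. There $\mathbf A$ and $\mathbf W$ are invertible and $\mathbf T=\mathbf{Wh}(\mathbf{AS})$ is independent. The support of $\mathbf T$ is a compact connected product set with interior points, so $\mathbf T$ is fully bounded. Each row of $\mathbf A$ has at least two nonzero entries, so every connected block has rank at least two. Apply (d) to each block and then theorem 5(ii).

Most of the proof concerns two sensors.

**Definition 8.** *A* matching *consists of bounded mixtures $M,\tilde M$ on $\mathbb R^2$ and a diagonal map $\mathbf h$ with $\mathbf h_*M=\tilde M$. The supports are denoted by $Z$ and $\tilde Z=\mathbf h(Z)$, and $h_1,h_2$ are considered on the projections of $Z$.*

We may exchange the coordinates and apply invertible affine diagonal maps on either side. In particular we take $h_1,h_2$ increasing. Then $\mathbf h$ maps the upper and lower boundaries of $Z$ onto those of $\tilde Z$. If $h_1,h_2$ are regular, $\mathbf h$ extends to a diffeomorphism of the plane, so it maps corners to corners and edges onto edges. The next five lemmas concern a matching.

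**Lemma 9.** *Suppose that $M$ has a slanted generator. If one of $h_1,h_2$ is affine, then so is the other.*

**Lemma 10.** *Suppose that $M$ has at least two generators, that at least one is slanted, and that all slanted ones have positive slope. If $h_1,h_2$ are regular, they are affine.*

**Lemma 11.** *Suppose that all generators of $M$ are slanted and that their absolute slopes are not all equal. If $h_1,h_2$ are regular and $\mathcal C^2$, they are affine.*

All three rest on the following lemma, which replaces analytic continuation and needs no smoothness.

**Lemma 12.** *Suppose that $M$ has at least two generators, none of them vertical. If $\mathbf h$ is affine on a nonempty set $Z\cap\{x<r\}$, then it is affine on $Z$.*

Lemma 11 also needs an analysis of the mass near an edge. Let $h_1,h_2$ be regular, increasing and $\mathcal C^2$. Suppose that the polygon $Z$ lies in $\{x\ge y\}$ and has an edge $e=\{(s,s):s\in I\}$, and that $\mathbf h(e)$ also lies on the diagonal. Then $h_1=h_2$ on the compact interval $I$, and we put $w=h_1'|_I$. Separating the source parallel to $e$ from the others, we write $M$ as the distribution of
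$$\big(S+V+\tfrac12D,\;S+V-\tfrac12D\big).\tag{2}$$
Here $S$ has support $I$ and is independent of $(V,D)$. Moreover $D\ge0$ and $|V|\le CD$ for a constant $C$, and the support of $D$ is a nondegenerate interval starting at $0$.

**Lemma 13.** *In this situation, suppose that $w$ is not constant and that $w'$ has a zero in $I$. Then $D>0$ almost surely, and there is $\alpha\in(0,\infty)$ such that*

*(i) $\mathbb E\,e^{-tD}\asymp t^{-\alpha}$ for $t\ge1$;*

*(ii) $(\alpha-\sigma)\,\mathbb E[VD^{-\sigma-1}]\to0$ as $\sigma\uparrow\alpha$.*

*Proof of lemma 13.* Write $\tilde M$ in the form (2) with variables $T,\tilde V,\tilde D$. Let $\mu$ and $\nu$ be the distributions of $S$ and $h_1^{-1}(T)$. Both have support $I$. At the random point $(x,y)$ given by (2), put
$$z=\tfrac12\big(h_1(x)+h_2(y)\big),\qquad d=h_1(x)-h_2(y).$$
Then $(z,d)\overset d=(T+\tilde V,\tilde D)$. Taylor expansion at $S$ gives, uniformly as $D\to0$,
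$$z=h_1(S)+w(S)V+o(D),\qquad d=w(S)D+w'(S)VD+o(D^2).\tag{3}$$
Since $d>0$ on $Z\setminus e$, compactness gives $d\asymp D$.

Expectations containing powers of $D$, $d$ or $\tilde D$ are taken over the event that this variable is positive. The Mellin transforms
$$\Lambda(\sigma)=\mathbb E\,D^{-\sigma},\qquad\tilde\Lambda(\sigma)=\mathbb E\,\tilde D^{-\sigma}=\mathbb E\,d^{-\sigma}$$
have a common abscissa of convergence $\alpha\in[0,\infty]$ and are holomorphic for $\operatorname{Re}\sigma<\alpha$.

*Step 1: $\alpha$ is finite.* Suppose not, and let $\sigma\to+\infty$. Then $\Lambda(\sigma)^{1/\sigma}\to\infty$, and the normalized weights $D^{-\sigma}$ and $\tilde D^{-\sigma}$ concentrate near $0$. Choose $0<w_0<w_1$ and open intervals $J_0,J_1\subset I$ with $w<w_0$ on $\overline{J_0}$ and $w>w_1$ on $\overline{J_1}$. By (3),
$$\tilde\Lambda(\sigma)\ge(\mu(J_0)+o(1))\,w_0^{-\sigma}\Lambda(\sigma).$$
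Let $G\not\equiv0$ be continuous, with $0\le G\le1$ and compact support in $h_1(J_1)$. For small $D$, the condition $G(z)\ne0$ forces $d\ge w_1D$. Therefore
$$(\mathbb E\,G(T)+o(1))\,\tilde\Lambda(\sigma)=\mathbb E[G(z)d^{-\sigma}]\le w_1^{-\sigma}\Lambda(\sigma)+C^\sigma$$
for some constant $C$. As $\mu(J_0)>0$ and $\mathbb E\,G(T)>0$, the two estimates contradict each other.

*Step 2: $\Lambda$ has a simple pole at $\alpha$.* For $g\in\mathcal C^1(I)$ fix $G\in\mathcal C^1(\mathbb R)$ with $G\circ h_1=g$ on $I$. By (3),
$$\begin{aligned}G(z)d^{-\sigma}&=(wD)^{-\sigma}\big[g+V(g'-\sigma gw'/w)+o(D)\big],\\ G(T+\tilde V)&=G(T)+\tilde VG'(T)+o(\tilde D).\end{aligned}\tag{4}$$
In the first line $g$, $w$ and their derivatives are evaluated at $S$, and the error is locally uniform in $\sigma\in\mathbb C$. Hence
$$Q_g(\sigma)=\mathbb E\big[(G(T+\tilde V)-G(T))\tilde D^{-\sigma}\big]-\mathbb E\big[G(z)d^{-\sigma}-g(S)(w(S)D)^{-\sigma}\big]$$
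is holomorphic for $\operatorname{Re}\sigma<\alpha+1$. For $\operatorname{Re}\sigma<\alpha$, equality in distribution and independence give
$$\Lambda(\sigma)\int gw^{-\sigma}d\mu-\tilde\Lambda(\sigma)\int g\,d\nu=Q_g(\sigma).\tag{5}$$

Let $\operatorname{Re}\sigma_0=\alpha$. If the measures $w^{-\sigma_0}\mu$ and $\nu$ are linearly independent, use (5) for two suitable functions $g$. Cramer's rule then continues $\Lambda$ holomorphically to a neighbourhood of $\sigma_0$. But by Landau's theorem, the Laplace transform of a positive measure is singular at the real point of its abscissa of convergence [15, Chapter II]. Applying this to the distribution of $-\log D$, we conclude that
$$\nu=c\,w^{-\alpha}\mu\quad\text{for some }c>0.\tag{6}$$

The range of $w$ is a nondegenerate interval, so $w^{\alpha-\sigma_0}$ is not constant for $\sigma_0\ne\alpha$. Thus $\Lambda$ continues across every other point of the line $\operatorname{Re}\sigma=\alpha$.

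Next choose $g$ with $\int g\,d\nu=0\ne\int g\log w\,d\nu$. In (5) the second term disappears, and the coefficient of $\Lambda$ has a simple zero at $\alpha$. So the singularity is a simple pole:
$$\Lambda(\sigma)\sim\frac{\kappa}{\alpha-\sigma},\qquad\kappa>0.\tag{7}$$
Since $\Lambda$ is bounded on $[-1,0]$, we have $\alpha>0$. If $D=0$ had positive probability, restricting $\mathbf h_*M=\tilde M$ to the edge would give $\nu=\mu$, contrary to (6). So $D>0$ almost surely.

We now use the Wiener–Ikehara theorem [7, Chapter III]. It concerns a positive measure $\beta$ on a right half-line whose Laplace transform converges for $\operatorname{Re}s>1$. If the transform minus $\kappa/(s-1)$ extends continuously to $\operatorname{Re}s\ge1$, then $\beta((-\infty,\tau])\sim\kappa e^\tau$.

Take for $\beta$ the distribution of $\tau=-\log D$, weighted by $e^{(\alpha+1)\tau}$. Its transform is $\Lambda(\alpha+1-s)$, so the theorem applies. It gives $\mathbb P(j<-\log D\le j+1)\asymp e^{-\alpha j}$ for large $j$. Hence $\mathbb P(D\le\varepsilon)\asymp\varepsilon^\alpha$ for $0<\varepsilon\le1$. Claim (i) follows from $\mathbb E\,e^{-tD}=\int_0^\infty e^{-u}\,\mathbb P(D\le u/t)\,du$.

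*Step 3: a differential equation for $w$.* As $\sigma\uparrow\alpha+1$, the quotients
$$\frac{\mathbb E[VD^{-\sigma}]}{\Lambda(\sigma-1)},\qquad\frac{\mathbb E[\tilde V\tilde D^{-\sigma}]}{\Lambda(\sigma-1)}$$
stay bounded. Take any sequence along which they converge, say to $\theta$ and $\tilde\theta$. By (7), claim (ii) follows once we show $\theta=0$.

Since $\Lambda(\sigma-1)\to\infty$, the error terms in (4) contribute $o(\Lambda(\sigma-1))$ to $Q_g(\sigma)$. Put $\pi=w^{-\alpha-1}\mu$. Along the sequence, (4) and (6) give
$$\frac{Q_g(\sigma)}{\Lambda(\sigma-1)}\longrightarrow\int\Big[(c\tilde\theta-\theta)g'+(\alpha+1)\theta\,\frac{w'}{w}\,g\Big]d\pi.\tag{8}$$

For any $g_1,g_2,g_3$, consider the determinant with rows
$$\Big(\int g_iw^{-\sigma}d\mu,\ \int g_i\,d\nu,\ Q_{g_i}(\sigma)\Big),\qquad i=1,2,3.$$
It vanishes for $\operatorname{Re}\sigma<\alpha$ by (5), and so for $\operatorname{Re}\sigma<\alpha+1$ by holomorphy. Divide its last column by $\Lambda(\sigma-1)$ and pass to the limit. The measures $\pi$ and $\nu=cw\pi$ are linearly independent, so the functional in (8) is a linear combination of them. Thus there are constants $p,q$ such that, for all $g\in\mathcal C^1(I)$,
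$$(c\tilde\theta-\theta)\int g'\,d\pi=\int Kg\,d\pi,\qquad K=p+qw-(\alpha+1)\theta\,\frac{w'}{w}.$$

If $c\tilde\theta\ne\theta$, a solution of the linear equation $(c\tilde\theta-\theta)g'=Kg+1$ would give $\pi(I)=0$. So $c\tilde\theta=\theta$. Since $K$ is continuous and $\pi$ has support $I$, it follows that $K\equiv0$, that is,
$$(\alpha+1)\theta\,w'=w(p+qw)\quad\text{on }I.$$
If $\theta\ne0$, uniqueness for this autonomous equation shows that a solution whose derivative vanishes somewhere is constant. This was excluded, so $\theta=0$. □

*Proof of lemma 12.* Normalize so that the leftmost point of $Z$ is the origin and $\mathbf h$ is the identity near it. Then the origin is also the only leftmost point of $\tilde Z$, so $\tilde M$ has no vertical generator. Write both measures as in theorem 5(i), with a common list of slopes and point masses for missing directions.

Let $r$ be the supremum of all $t$ such that $\mathbf h$ is the identity on $Z\cap\{x<t\}$. Suppose that $Z$ has points with $x>r$. We have $M=\tilde M$ on $\{x<r\}$. By theorem 5(i), the measures $\eta_k=c_k\nu_k-\mu_k$ vanish on $[0,r)$. Since $\prod c_k=1$, telescoping gives
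$$\tilde M-M=\sum_k\eta_k*R_k.\tag{9}$$
Here $\eta_k$ is placed on the line through $(1,b_k)$. The measure $R_k$ is positive, lives on the cone spanned by the $(1,b_l)$, and has the origin in its support.

If $\max\operatorname{supp}\mu_k<r$, then $\eta_k=0$, because the support of $\nu_k$ is connected. For every other $k$, the point $\mathbf p_k=(r,b_kr)$ lies in the slice
$$Z\cap\{x=r\}=\{r\}\times[y_-,y_+],\qquad y_-<y_+.$$
Within $\{x\le r+\varepsilon\}$, the $k$-th term of (9) is supported at distance $O(\varepsilon)$ from $\mathbf p_k$. By continuity, $h_2$ is the identity on $[y_-,y_+]$.

Choose a nondegenerate compact interval $J\subset(y_-,y_+)$ containing no $b_kr$. For small $\varepsilon$, the rectangle $[r,r+\varepsilon]\times J$ lies in $Z$, and $M=\tilde M$ on it. So for $x>r$ close to $r$,
$$M\big((r,x]\times J\big)=\tilde M\big((r,h_1(x)]\times J\big)=M\big((r,h_1(x)]\times J\big).$$
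As $M$ has support $Z$, this forces $h_1(x)=x$. After shrinking $\varepsilon$, the map $h_1$ is the identity on $[0,r+\varepsilon]$.

Let $E\subset[0,r+\varepsilon)$ be a Borel set. Then $\tilde M-M$ gives mass zero to $E\times\mathbb R$, and to $E\times(-\infty,y]$ for every $y\in(y_-,y_+)$. For small $\varepsilon$, cuts at heights between the distinct points $\mathbf p_k$ separate the terms of (9). So the $x$-marginal of each term vanishes on $[0,r+\varepsilon)$. By lemma 2(i), so does each $\eta_k$.

Hence $M=\tilde M$ on $\{x<r+\varepsilon\}$. The $y$-marginal of $M$ restricted to this half-plane is therefore invariant under $h_2$, and its support is an interval. By lemma 2(iii), $\mathbf h$ is the identity on $Z\cap\{x<r+\varepsilon\}$. This contradicts the choice of $r$. □

*Proof of lemma 11.* An edge of slope $b$ is mapped into a line, so $h_2'(y)/h_1'(x)$ is constant along it. Differentiating gives
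$$b\,h_2''(y)/h_2'(y)=h_1''(x)/h_1'(x).$$
At a corner this holds for two different slopes, so $h_1''=h_2''=0$ there.

Call an edge *bad* if $\mathbf h$ is not affine on it. Affine diagonal changes on both sides bring any edge into the position (2), and $w'$ vanishes at its ends. So lemma 13 applies to every bad edge.

Let $b_1,\dots,b_n$ be the slopes of the generators. For an edge of slope $b_j$, the change of coordinates makes the $k$-th generator proportional to $(b_j,b_k)$. Therefore
$$D=\sum_{k\ne j}D_k,\qquad V=\sum_{k\ne j}\frac{b_j+b_k}{2(b_j-b_k)}\,D_k.$$
Here $D_k$ is a positive multiple of the distance of the $k$-th source from the end point that it takes on the edge. Put $u_k(t)=-\log\mathbb E\,e^{-tD_k}$. Call that end point *heavy* if $u_k(t)=o(\log t)$ as $t\to\infty$. This property does not depend on the positive multiple.

Suppose that the edge is bad and that $|b_j|$ is the largest or the smallest absolute slope. Then the coefficients in $V$ are all $\ge0$ or all $\le0$, and they vanish only for $b_k=-b_j$. Let $|b_k|\ne|b_j|$ and put $\delta=\alpha-\sigma$. Lemma 13(ii) gives $\delta\,\mathbb E[D_kD^{-\sigma-1}]\to0$ as $\delta\downarrow0$. By independence and lemma 13(i),
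$$\begin{aligned}\Gamma(\sigma+1)\,\mathbb E[D_kD^{-\sigma-1}]&=\int_0^\infty t^\sigma u_k'(t)\,\mathbb E\,e^{-tD}\,dt\\&\ge c\int_1^{e^{1/\delta}}t^{-\delta}u_k'(t)\,dt\ \ge\ \frac ce\big(u_k(e^{1/\delta})-u_k(1)\big)\end{aligned}$$
with $c>0$ independent of $\delta$. So the end point of the $k$-th source is heavy.

Now choose $j$ with $|b_j|$ largest and $i$ with $|b_i|$ smallest. Suppose that both edges of slope $b_j$ and one edge of slope $b_i$ are bad. By the first two edges, both end points of every source with $|b_k|<|b_j|$ are heavy. By the third, the end points taken on it by the sources with $|b_k|>|b_i|$ are heavy. Since $|b_i|<|b_j|$, all end points taken on the third edge are heavy. For this edge we get $-\log\mathbb E\,e^{-tD}=\sum_{k\ne i}u_k(t)=o(\log t)$, contrary to lemma 13(i).

So $\mathbf h$ is affine on one of the three edges. After exchanging coordinates if necessary, this edge has the largest absolute slope. It therefore ends at the leftmost or the rightmost corner. After a reflection and a translation it ends at the leftmost corner, which is the origin. Thus $h_1$ is affine near $0$. Both edges at the origin are mapped into lines, so $h_2'=h_2'(0)$ along their initial parts. Hence $\mathbf h$ is affine on $Z\cap\{x<r\}$ for small $r>0$, and lemma 12 applies. □

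*Proof of lemma 10.* Normalize so that all generators of $M$ lie in the closed first quadrant, all source supports start at $0$, and $\mathbf h(\mathbf 0)=\mathbf 0$. Then $\tilde Z$ lies in the quadrant and contains the origin, so $\tilde M$ has the same form. Split the measures into horizontal, vertical and slanted parts:
$$M=\mu_H*\mu_V*\rho,\qquad\tilde M=\nu_H*\nu_V*\tilde\rho.$$
A missing part is a point mass at the origin. If all generators of $M$ are slanted, apply lemma 3 to the two edges at the origin, and then lemma 12.

Suppose that $M$ has a vertical source $N$, with support $[0,l_V]$. We claim that $h_2$ is linear on this interval. Write $M$ as the distribution of $(U,N+V)$, where $(U,V)$ is independent of $N$ and $0\le V\le CU$. Write $\tilde M$ likewise. Let $V_\varepsilon$ be $V$ conditioned on $U\le\varepsilon$, and let $\tilde V_\varepsilon$ be $\tilde V$ conditioned on $\tilde U\le h_1(\varepsilon)$. Then
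$$h_2(N+V_\varepsilon)\overset d=\tilde N+\tilde V_\varepsilon,$$
and letting $\varepsilon\to0$ gives $h_2(N)\overset d=\tilde N$. Test both identities against $G\in\mathcal C^1(\mathbb R)$ and subtract. Since $V_\varepsilon,\tilde V_\varepsilon\ge0$, we get
$$\mathbb EV_\varepsilon\cdot\big(\mathbb E[G'(h_2(N))h_2'(N)]+o(1)\big)=\mathbb E\tilde V_\varepsilon\cdot\big(\mathbb E\,G'(h_2(N))+o(1)\big).$$
The slanted generator ensures $\mathbb EV_\varepsilon>0$. Taking $G(y)=y$ shows that $\mathbb E\tilde V_\varepsilon/\mathbb EV_\varepsilon$ tends to $\kappa=\mathbb E\,h_2'(N)$. So $\mathbb E[G'(h_2(N))(h_2'(N)-\kappa)]=0$ for all $G$, which proves the claim. In the same way, $h_1$ is linear on the support $[0,l_H]$ of a horizontal source.

Suppose that $M$ has a vertical but no horizontal generator. The slanted edge at the origin is mapped into a line, so $h_1$ is also linear near $0$. Lemma 12 now applies with the coordinates exchanged. The case of a horizontal but no vertical generator is symmetric.

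Finally suppose that both are present. Rescale so that $\mathbf h$ is the identity on $[0,l_H]\times[0,l_V]$. Then $\nu_H=\mu_H$ and $\nu_V=\mu_V$. Let $[0,x^*]$ and $[0,y^*]$ be the maximal initial intervals on which $h_1$ and $h_2$ are the identity. We have $M=\tilde M$ on $R=[0,x^*)\times[0,y^*)$. Lemma 2(i), applied in each variable, gives $\rho=\tilde\rho$ on $R$.

If $\operatorname{supp}\rho\subset R$, then $\rho=\tilde\rho$ and $M=\tilde M$. Lemma 2(iii), applied to the marginals, then finishes the proof.

Otherwise, by convexity and symmetry, we may assume that $\operatorname{supp}\rho$ contains a point $(t,y^*)$ with $0<t\le x^*$. Take $t$ minimal. Neither $\operatorname{supp}\rho$ nor $\operatorname{supp}\tilde\rho$ has a point with $x<t$ and $y\ge y^*$. Indeed, the segment from the origin to such a point would lie in $\operatorname{supp}\rho$ up to height $y^*$, contrary to minimality.

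So $\rho=\tilde\rho$, and hence $M=\tilde M$, on $\{x<t\}$. The $y$-marginal of $M$ restricted to this half-plane is invariant under $h_2$ and has support $[0,y^*+l_V]$. By lemma 2(iii), this contradicts the maximality of $y^*$. □

*Proof of lemma 9.* We may assume that $h_2$ is the identity, that the lowest leftmost point of $Z$ is the origin, and that $h_1(0)=0$. Split off the vertical parts, $M=\mu_V*M_0$ and $\tilde M=\nu_V*\tilde M_0$, so that the supports of $M_0$ and $\tilde M_0$ have the origin as their only leftmost point.

The distribution of $y$ given $x\le\varepsilon$ under $M$ equals the distribution of $y$ given $x\le h_1(\varepsilon)$ under $\tilde M$. Letting $\varepsilon\to0$ gives $\mu_V=\nu_V$. Since $\mathbf h$ commutes with vertical translations, $\mu_V*\mathbf h_*M_0=\mu_V*\tilde M_0$. The Fourier transform of $\mu_V$ is nonzero on a dense set, so $\mathbf h_*M_0=\tilde M_0$.

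If $\operatorname{supp}M_0$ is a slanted segment, so is its image, and $h_1$ is affine. Otherwise one of its two edges at the origin is slanted, say of slope $b$. Its initial part is mapped into an edge at the origin. This gives $bx=\tilde b\,h_1(x)$ for some $\tilde b$ and all small $x\ge0$. Now apply lemma 12 to $M_0$, which has the same $x$-range as $M$. □

*Proof of theorem 7.* Any two rows give a matching, and it has a slanted generator if the rows are linked. By lemma 9 and connectedness, all $h_i$ are affine as soon as one of them is. The remaining assertions then follow from theorem 5(ii). So it suffices to find one affine component.

Case (b) is lemma 10, after reflecting one coordinate if necessary. Case (c) is lemma 11.

In case (a), number the three rows $1,2,3$, and let $Z,\tilde Z\subset\mathbb R^3$ be the projected supports. They are homeomorphic convex polytopes. So they have the same dimension, $2$ or $3$, and their relative boundaries correspond. Every plane spanned by two generators of $Z$ has a normal without zero coordinates, since these coordinates are $2\times2$ minors. In dimension $2$, lemma 4 applies at every relative interior point, so $h_1$ is affine.

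In dimension $3$, the coordinate $x_1$ attains each of its extremes on $Z$ at a single point, because the first row has no zero entry. The same then holds on $\tilde Z$. Hence no generator, and so no edge, of either polytope is parallel to the plane $x_1=0$.

Let $t$ be interior to $I_1$. The set $\partial Z\cap\{x_1=t\}$ is infinite, but only finitely many of its points lie on edges of $Z$ or are mapped to edges of $\tilde Z$. At any other point, lemma 4 shows that $h_1$ is affine near $t$. So $h_1$ is affine on $I_1$.

In case (d), choose linked non-proportional rows $i,j$. If their slanted generators have slopes of one sign, we are in case (b). Otherwise take columns $k,l$ giving slopes $b,c$ of opposite signs.

Suppose $|b|\ne|c|$, and take an edge of each slope. By analyticity, the whole lines through these edges are mapped into lines. Move their intersection to the origin and apply lemma 3 with $J=\mathbb R$.

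Suppose $c=-b$. Then the restrictions of rows $i,j$ to columns $k,l$ are proportional to $(1,\lambda)$ and $(1,-\lambda)$ for some $\lambda\ne0$. As $\mathbf A$ is not absolutely degenerate, some row $r$ has $|a_{rl}|\ne|\lambda a_{rk}|$. The submatrix with rows $i,j,r$ and columns $k,l$ therefore has no vanishing $2\times2$ minor.

Project the supports to these three coordinates. The two columns span the direction of a two-dimensional face of $Z$, possibly $Z$ itself, whose normal has no zero coordinate. The image of this face lies in finitely many planes. Their preimages are closed and cover the face, so one of them contains a relatively open set. By lemma 4, $h_i$ is affine on an interval, and by analyticity it is affine everywhere. □

## 4 Conclusion

For sources supported on compact intervals, and under any one of the four conditions of theorem 7, the postnonlinear model is identifiable however many sources there are. No densities are needed. The border analysis of [2, 12] is supplemented by two arguments about the distribution: a differential equation along an edge, and a continuation principle that carries affinity from a corner to the whole support.

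We do not claim that the four conditions are necessary. The theorem leaves open two sensors with merely continuous nonlinearities, and matrices whose columns all agree up to signs and scale. It does not treat unbounded sources.

## References

[1] S. Achard and C. Jutten. Identifiability of post-nonlinear mixtures. *IEEE Signal Processing Letters*, 12:423–426, 2005.

[2] M. Babaie-Zadeh, C. Jutten, and K. Nayebi. A geometric approach for separating post non-linear mixtures. In *Proc. of EUSIPCO '02*, volume II, pages 11–14, 2002.

[3] S. Cruces. Bounded component analysis of noisy underdetermined and overdetermined mixtures. *IEEE Trans. on Signal Processing*, 63:2279–2294, 2015.

[4] J. Eriksson and V. Koivunen. Identifiability, separability, and uniqueness of linear ICA models. *IEEE Signal Processing Letters*, 11:601–604, 2004.

[5] P. Forré. Foundations of independent component analysis. arXiv:2608.13229, 2026.

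[6] L. Hörmander. *The Analysis of Linear Partial Differential Operators I.* Springer, 1983.

[7] J. Korevaar. *Tauberian Theory: A Century of Developments.* Springer, 2004.

[8] A.M. Kagan, Yu.V. Linnik, and C.R. Rao. *Characterization Problems in Mathematical Statistics.* Wiley, 1973.

[9] Q. Lyu and X. Fu. Provable subspace identification under post-nonlinear mixtures. In *Proc. of NeurIPS*, 2022. arXiv:2210.07532.

[10] A. Taleb and C. Jutten. Source separation in post-nonlinear mixtures. *IEEE Trans. on Signal Processing*, 47:2807–2820, 1999.

[11] F.J. Theis and S. Amari. Postnonlinear overcomplete blind source separation using sparse sources. In *Proc. of ICA 2004*, LNCS 3195. Springer, 2004.

[12] F.J. Theis and P. Gruber. Separability of analytic postnonlinear blind source separation with bounded sources. In *Proc. of ESANN 2004*, pages 217–222, 2004.

[13] F.J. Theis and P. Gruber. On model identifiability in analytic postnonlinear ICA. *Neurocomputing*, 64:223–234, 2005.

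[14] S. Van Vaerenbergh and I. Santamaría. A spectral clustering approach to underdetermined postnonlinear blind source separation of sparse sources. *IEEE Trans. on Neural Networks*, 17:811–814, 2006.

[15] D.V. Widder. *The Laplace Transform.* Princeton University Press, 1941.
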